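# On Sharp Exponents for Łojasiewicz Constants and Plateaus of Federated Policy Gradient with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates for entropy-regularized federated softmax policy gradient depend on a Łojasiewicz constant that is either assumed positive or exponentially small. We determine its worst-case exponent for the softmax method `RS-FedPG` and the bit-level method `b-RS-FedPG` of Labbi et al. (2025). Both are run from the uniform policy, with exact gradients and with the step sizes of that paper. Let $\beta=(1+\lambda\log m)/(\lambda(1-\gamma))$, where $m$ is the number of actions and $\lambda$ the temperature. The constant is $e^{-(2\kappa+o(1))\beta}$, with $\kappa=2-1/(m-1)$ for softmax ($m\ge3$) and $\kappa=2$ for the bit-level method ($m\ge4$). The longest plateau lasts $e^{(\kappa+o(1))\beta}/\eta$ rounds at step size $\eta$. These exponents are tight for one local step, any fixed positive heterogeneity level and $\gamma\to1$, on instances whose size and inverse initial probabilities are quasi-polynomial in $\beta$. In the same regime, the worst-case smallest action probability of `RS-FedPG` has the harmonic exponent $1+\frac12+\dots+\frac1{m-1}$. With identical agents, that exponent and the exponent of the convergence time are at most $1$.

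## 1 Introduction

In federated reinforcement learning (FRL), agents with different dynamics train a common policy by averaging local updates. Labbi et al. (2025) analyze two entropy-regularized policy gradient methods in this setting. Their rate for `RS-FedPG` assumes that a Łojasiewicz coefficient stays bounded away from zero. They can enforce this by projection when there are two actions, but show that the underlying radiality property fails with three. They therefore introduce `b-RS-FedPG`, which draws one of $m=2^k$ actions bit by bit. Its constant is explicit, with exponential factor
$$\exp\Big(-\frac{4k(1+\lambda\log2)}{\lambda(1-\gamma^{1/k})}\Big),$$
whose exponent is close to $4k^2\beta$ at low temperature and long horizon.

We ask how much of this exponent is necessary, and whether the bit-level parameterization improves it.

Table 1: Leading exponents as $\gamma\to1$. The earlier results allow sampled gradients, while ours use exact gradients. Plateau bounds and tightness are for one local step.

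| Algorithm | Łojasiewicz constant | Longest plateau |
|---|---|---|
| `RS-FedPG` (Labbi et al., 2025) | assumed positive | not studied |
| `b-RS-FedPG` (Labbi et al., 2025) | $e^{-4k^2(1+\lambda\log 2)/(\lambda(1-\gamma))}$ | not studied |
| `RS-FedPG`, $m\ge3$ (this work) | $e^{-(4-\frac2{m-1})\beta}$, tight | $e^{(2-\frac1{m-1})\beta}/\eta$, tight |
| `b-RS-FedPG`, $m\ge4$ (this work) | $e^{-4\beta}$, tight | $e^{2\beta}/\eta$, tight |

Our contributions, for exact gradients and uniform initialization, are the following.

- We give an explicit constant for `RS-FedPG` with any number of actions and no projection.
- We remove the factor $k^2$ from the exponent of `b-RS-FedPG`. For both methods with one local step, the resulting heterogeneity floor has no exponential factor.
- We construct instances that attain both exponents. The worst-case exponent of the bit-level method is thus strictly larger than that of plain softmax.
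- We show that heterogeneity raises the worst-case exponent of the convergence time of `RS-FedPG` from at most $1$ to at least $2-1/(m-1)$, for $m\ge3$.

One gap remains. For the total number of rounds needed to approach stationarity, we only place the exponent between $\kappa$ and $2\kappa$.

Section 2 discusses related work, Section 3 gives the setting, and Section 4 states the results. Proofs are in the appendices.

## 2 Related Work

**Policy Gradient Methods.** Mei et al. (2020) prove linear convergence under entropy regularization. Their rate depends on the smallest action probability along the trajectory, which they show to be positive in general MDPs without quantifying it. Liu et al. (2024) allow larger step sizes through a state-by-state improvement argument, which we also use. Li et al. (2021) prove an exponential lower bound for a single agent without regularization. We borrow two ideas from their construction: a chain of states that lengthens delays, and duplicated states that start the chain. Labbi et al. (2026) seek better constants by changing both the parameterization and the regularizer.

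**Federated Reinforcement Learning.** Jin et al. (2022) and Wang et al. (2024) obtain stationarity guarantees under heterogeneous dynamics. Our starting point is the preprint of Labbi et al. (2025), whose numbering we follow. Its conference version obtains explicit constants through a projection-like operator. We know of no earlier matching lower bounds for such constants.

**Combinatorial Tools.** Our harmonic bound adapts the averaging argument for the cup game of Dietz and Sleator (1987). Bounding path length through sums of sorted coordinates is a device from consensus dynamics (Hendrickx and Tsitsiklis, 2013).

## 3 Regularized Federated Reinforcement Learning

**Problem setting.** Agent $c\in[M]$ has a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r,\rho)$, with $|\mathcal A|=m\ge2$, rewards in $[0,1]$ and $\gamma\in[1/2,1)$. Given a regularizer $h$ and $\lambda>0$, define
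$$V_c(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\big[\mathsf r(S_t,A_t)+\lambda h(\pi_\theta(\cdot|S_t))\big],\qquad Q_c=\mathsf r+\gamma\mathsf P_cV_c .$$
Let $J_c=\langle\rho,V_c\rangle$, $J=\frac1M\sum_cJ_c$ and $J^\star=\frac1M\sum_c\sup J_c$.

- In `RS-FedPG`, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $h$ is the Shannon entropy $\mathcal H$.
- In `b-RS-FedPG`, actions are binary words of length $k$. At each state, every shorter word $v$ carries two logits with difference $z_v$. The next bit is $1$ with probability $p_v=1/(1+e^{-z_v})$. The regularizer is $h(\pi)=\sum_v\bar\gamma^{|v|}\pi(v)\mathcal H(p_v)$, where $\bar\gamma=\gamma^{1/k}$ and $\pi(v)$ is the probability of the prefix $v$.

Both methods start at $\theta^0=0$. In each round, every agent takes $H$ ascent steps of size $\eta$ along $\nabla J_c$, and the server averages the results. `b-RS-FedPG` then projects onto the $\ell_\infty$ ball of radius $R_{\rm b}=(1+\lambda\log2)/(\lambda(1-\bar\gamma))$. We keep the assumptions and step sizes of Labbi et al. (2025).

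**A-1.** $\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1\le\varepsilon_{\mathsf P}$ for all $c,c',s,a$.

**A-2.** $\rho_{\min}:=\min_s\rho(s)>0$.

**A-3.** $\eta H\le\frac{(1-\gamma)^3}{888(1+\lambda\log m)}$ for `RS-FedPG`, and $\eta H\le\frac{(1-\bar\gamma)^3}{888(1+\lambda\log2)}$ for `b-RS-FedPG`.

We write
$$\beta_0=\frac1{\lambda(1-\gamma)},\qquad\beta=(1+\lambda\log m)\beta_0,\qquad\bar\beta=\beta+\log_2m,\qquad\mathfrak h_m=\sum_{j=1}^{m-1}\frac1j .$$

**Payoffs and gaps.** Let $\nu_c(s)=\sum_t\gamma^t\mathbb P_c(S_t=s)$ and $\nu=\frac1M\sum_c\nu_c$. The *payoff* at $s$ is
$$q_s=\frac{\sum_c\nu_c(s)Q_c(s,\cdot)}{\lambda\sum_c\nu_c(s)} .$$
Put $f_q(\pi)=\langle\pi,q\rangle+h(\pi)$. By the policy gradient theorem, the gradient with respect to the logits at $s$ is
$$\nabla_sJ=\lambda\nu(s)\,\nabla f_q(\pi_\theta(\cdot|s))\big|_{q=q_s}.\tag{1}$$
The *gap* at $s$ is $G_s=\lambda[\max_\pi f_{q_s}(\pi)-f_{q_s}(\pi_\theta(\cdot|s))]$, and $G=\max_sG_s$. It measures stationarity in policy space and controls suboptimality.

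**Lemma 3.1.** *Under A-1 and A-2, $\;J^\star-J\le\dfrac G{1-\gamma}+\dfrac{\varepsilon_{\mathsf P}\lambda\beta}{(1-\gamma)^2}$.*

A *plateau* at $s$ is a run of consecutive rounds on which $G_s\ge1$ and $\sum_r\lambda\|q_s^{r+1}-q_s^r\|_\infty\le1$. During a plateau, the action values barely move, and they show an improvement that the policy does not make.

## 4 Sharp Exponents for Federated Policy Gradient

### 4.1 Analysis of `RS-FedPG`

Set $\kappa_{\rm r}=2-1/(m-1)$.

**Theorem 4.1.** *Assume A-2 and A-3. At every round of `RS-FedPG` and every state $s$,*
$$\min_a\pi_{\theta^r}(a|s)\ge\frac{e^{-\mathfrak h_m\bar\beta}}m,\qquad\|\nabla_sJ\|_2^2\ge\mu_{\rm r}G_s,\qquad\text{where }\ \mu_{\rm r}=\frac{\lambda\rho_{\min}^2}{m^2\bar\beta}e^{-2\kappa_{\rm r}\bar\beta}.$$

For exact gradients, the first bound verifies the assumption in Corollary 4.4 of Labbi et al. (2025). Their coefficient is proportional to $\min\pi^2$, so its exponent is $2\mathfrak h_m$, which grows like $2\log m$. The second bound avoids this growth. It uses the most likely action that is far from equilibrium, instead of the least likely action.

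**Theorem 4.2 (Identical agents).** *Assume A-2, A-3 and $\varepsilon_{\mathsf P}=0$. Then `RS-FedPG` satisfies $\pi_{\theta^r}(a|s)\ge e^{-\beta_0}/m$ for all $r,s,a$, and*
$$J^\star-J(\theta^R)\le\frac{4|\mathcal S|m^5\bar\beta}{(1-\gamma)\rho_{\min}}\cdot\frac{e^{\beta_0}}{\eta HR}.$$

### 4.2 Analysis of `b-RS-FedPG`

Set $\kappa_{\rm b}=2$.

**Theorem 4.3.** *Assume A-2 and A-3. The iterates of `b-RS-FedPG` satisfy $|z_v|\le\beta/\gamma$, and the projection is never active. At every parameter in this box and every state $s$,*
$$\|\nabla_sJ\|_2^2\ge\mu_{\rm b}G_s,\qquad\text{where }\ \mu_{\rm b}=\frac{\lambda\rho_{\min}^2}{8\bar\beta}e^{-4\bar\beta/\gamma}.$$

Applied to a single agent, Theorem 4.3 and Lemma 3.1 give $\|\nabla J_c\|_2^2\ge(1-\gamma)\mu_{\rm b}(\sup J_c-J_c)$ on the whole box. This is the form of the local inequality used by Labbi et al. (2025).

From now on, $(\kappa,\mu)$ means $(\kappa_{\rm r},\mu_{\rm r})$ or $(\kappa_{\rm b},\mu_{\rm b})$, according to the method.

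**Corollary 4.4 (Rates and plateaus).** *Assume A-1 to A-3 and $H=1$. For both methods,*
$$\min_{r<R}G(\theta^r)\le\frac{2\lambda\beta}{\eta\mu R},\qquad J^\star-J(\theta^R)\le\lambda\beta e^{-(1-\gamma)\eta\mu R/2}+\frac{\varepsilon_{\mathsf P}\lambda\beta}{(1-\gamma)^2},$$
*and every plateau has at most $1+4m^3\bar\beta/(\eta\sqrt\mu)$ rounds.*

### 4.3 Lower bounds

**Theorem 4.5.** *Fix $\lambda>0$, $\varepsilon_{\mathsf P}\in(0,1]$, and either $m\ge3$ for `RS-FedPG` or $m=2^k\ge4$ for `b-RS-FedPG`. As $\gamma\to1$, there are instances satisfying A-1 and A-2, with $M=O(\log\beta)$ and $|\mathcal S|,1/\rho_{\min}\le e^{O(\log^4\beta)}$, such that the following hold for all $\eta,H$ satisfying A-3.*

1. *For every $r\le e^{(\kappa-o(1))\beta}/(\eta H)$, we have $G(\theta^r)\ge\lambda\beta^{-m}$ and $\sup J-J(\theta^r)\ge e^{-O(\log^4\beta)}$.*
2. *If $H=1$, there is a plateau of $e^{(\kappa-o(1))\beta}/\eta$ rounds. In one of these rounds, $\|\nabla J\|_2^2\le e^{-(2\kappa-o(1))\beta}$.*

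*For `RS-FedPG`, a variant of the instance, with the same size bounds, satisfies:*

3. *At some round, $\min_{s,a}\pi_{\theta^r}(a|s)\le e^{-(\mathfrak h_m-o(1))\beta}$.*

Hence the exponents in Theorems 4.1 and 4.3, and in the plateau bound, cannot be improved. For `RS-FedPG`, part 1 and Theorem 4.2 separate heterogeneous from identical agents.

These instances have $\varepsilon_{\mathsf P}\gg1-\gamma$, so bounds with a heterogeneity floor are vacuous on them. Part 1 measures the distance to the best common policy.

The mechanism is the following. For one agent, action values only increase during training. In FRL, the payoff at a state can also fall, because the agents who visit it change. This allows one action to be suppressed twice before it becomes the best one.

## 5 Conclusion

For exact gradients, we identified the worst-case exponents of the Łojasiewicz constant and the plateau length of both methods. They stay bounded as the number of actions grows, and plain softmax has the smaller ones. It remains open whether exponentially many plateaus can follow one another on a small instance. This question is the source of the factor two between our exponents for the total number of rounds. The exponents for $0<\varepsilon_{\mathsf P}\lesssim1-\gamma$ are also open.

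## A Preliminaries

We have $0\le h\le\log m$ and $0\le V_c\le\lambda\beta$. If $q$ is $Q_c(s,\cdot)/\lambda$, or an average of such vectors, then
$$q\ge0,\qquad\max q+\max h\le\beta_0+\frac{\max h}{1-\gamma}\le\beta.\tag{2}$$
Also $\beta>1$ and $\rho_{\min}\le\nu_c(s)\le1/(1-\gamma)$. For both methods, A-3 gives
$$\eta H\lambda\nu_c(s)\le\frac1{888\beta}.\tag{3}$$
For `b-RS-FedPG`, this uses $\big(\frac{1-\gamma}{1-\bar\gamma}\big)^3\ge\big(\frac{k+1}2\big)^3\ge k$. When a state is fixed, we omit it from the notation.

**Proof of Lemma 3.1.** The Bellman equations give
$$\|Q_c-Q_{c'}\|_\infty\le\tfrac12\varepsilon_{\mathsf P}\lambda\beta+\gamma\|Q_c-Q_{c'}\|_\infty .$$
Hence $\|Q_c(s,\cdot)-\lambda q_s\|_\infty\le\varepsilon_{\mathsf P}\lambda\beta/(2(1-\gamma))$. The regularized Bellman optimality residual of $V_c$ is therefore at most $G+\varepsilon_{\mathsf P}\lambda\beta/(1-\gamma)$.The Bellman optimality operator is a $\gamma$-contraction, so $\sup J_c-J_c$ is at most this residual divided by $1-\gamma$. Averaging over $c$ gives the result. ∎

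## B Analysis of `RS-FedPG` and `b-RS-FedPG`

For softmax, $\partial f_q/\partial\theta(a)=\pi(a)A(a)$, where
$$A(a)=q(a)-\log\pi(a)-f_q(\pi)=\sum_{a'}\pi(a')\big[q(a)-q(a')-\theta(a)+\theta(a')\big].\tag{4}$$
Since $\langle\pi,A\rangle=0$, the logits at each state always sum to zero.

**Proof of Theorem 4.1.** Call $\max\theta-\theta(a)$ the *depth* of $a$. By (2) and (4), $A(a)\ge\operatorname{depth}(a)-\beta$ and $|\pi(a)A(a)|\le2\beta$. This holds for each agent and for the averaged payoff. By (3), no logit moves by more than $1/4$ within a round.

*An invariant.* For every nonempty $I\subsetneq\mathcal A$, we claim that
$$F_I:=\frac1{|I|}\sum_{a\in I}\theta(a)-\max_{a\notin I}\theta(a)\le\beta+1\le\bar\beta.\tag{5}$$
This holds initially. If $F_I\le\beta+\frac12$ at the start of a round, then (5) holds at its end.

Otherwise, every $a\notin I$ has depth above $\beta$ at every local iterate of every agent. All these logits increase, so the sum over $I$ decreases. The same is true after averaging, and $F_I$ decreases.

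*Smallest probability.* Sort the logits as $\theta_{(1)}\ge\dots\ge\theta_{(m)}$, and let $\bar\theta_j$ be the mean of the first $j$. By (5), $\bar\theta_j-\theta_{(j+1)}\le\bar\beta$, so $\bar\theta_j-\bar\theta_{j+1}\le\bar\beta/(j+1)$. Therefore
$$\theta_{(1)}-\theta_{(m)}=(\bar\theta_1-\bar\theta_{m-1})+(\bar\theta_{m-1}-\theta_{(m)})\le\mathfrak h_m\bar\beta .$$

*Łojasiewicz inequality.* If all depths are at most $\bar\beta$, then $\|\pi A\|_2\ge e^{-\bar\beta}\|A\|_\infty/m$.

Otherwise, let $j+1$ be the first sorted index with depth above $\bar\beta$. That action has $A\ge1$, and its depth is
$$(\theta_{(1)}-\bar\theta_j)+(\bar\theta_j-\theta_{(j+1)})\le\tfrac{j-1}j\bar\beta+\bar\beta\le\kappa_{\rm r}\bar\beta .$$
In both cases, $\|\pi A\|_2\ge e^{-\kappa_{\rm r}\bar\beta}\min(1,\|A\|_\infty)/m$.

Finally, $G_s/\lambda=\log\langle\pi,e^A\rangle$. This is at most $\|A\|_\infty^2/2$ by Hoeffding's lemma, and at most $\beta$ by (2). So $G_s/\lambda\le\bar\beta\min(1,\|A\|_\infty^2)$, and (1) completes the proof. ∎

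**Proof of Theorem 4.3.** Define $U(a)=q(a)$ on full words, and
$$U(v)=p_vU(v1)+(1-p_v)U(v0)+\bar\gamma^{|v|}\mathcal H(p_v),\qquad e_v=U(v1)-U(v0)-\bar\gamma^{|v|}z_v .$$
Then $U(\emptyset)=f_q(\pi)$ and
$$\frac{\partial f_q}{\partial z_v}=\pi(v)p_v(1-p_v)e_v.\tag{6}$$

*The box.* Here $\max h=(1-\gamma)\log2/(1-\bar\gamma)$, so (2) gives $0\le U\le\min(\beta,R_{\rm b})$. By (3) and (6), a local step moves $z_v$ toward its *target* $(U(v1)-U(v0))/\bar\gamma^{|v|}$ without passing it. Hence $|z_v|\le\min(\beta,R_{\rm b})/\gamma$, and averaging preserves this bound. The logits equal $\pm z_v/2$, so the projection is inactive.

*A prefix that is reached often enough.* Let $e=\min(1,\max_v|e_v|)$, and let $u$ be a shortest word with $|e_u|\ge e$. Every strict prefix $v$ of $u$ has $|e_v|\le1$.

Write $p(i|v)$ for the probability of the next bit $i$. The value $U(v)$ is an average of the two numbers $U(vi)-\bar\gamma^{|v|}\log p(i|v)$, which differ by $|e_v|$. Thus
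$$-\bar\gamma^{|v|}\log p(i|v)\le U(v)-U(vi)+1 .$$
Summing along the path to $u$ gives $\pi(u)\ge e^{-(\beta+k)/\gamma}$. Since $p_u(1-p_u)\ge e^{-\beta/\gamma}/4$, (6) yields
$$\|\nabla f_q\|_2^2\ge\tfrac18\exp(-4\bar\beta/\gamma)\min(1,\max_ve_v^2).$$

*The gap.* Optimizing $p_v$ with the two child values fixed gains at most $e_v^2/(8\gamma)$, by Hoeffding's lemma. Backward induction over the $k$ levels gives $G_s/\lambda\le k\max_ve_v^2/(8\gamma)$. With (2), this implies $G_s/\lambda\le\bar\beta\min(1,\max_ve_v^2)$. Now apply (1). ∎

## C Path length and convergence rates

**Lemma C.1.** *Assume A-2, A-3 and $H=1$. For either method, any state and any interval of rounds,*
$$\sum_r\|\theta^{r+1}-\theta^r\|_1\le2m^3(\bar\beta+W),\qquad W:=\sum_r\|q^{r+1}-q^r\|_\infty .$$

*Proof.* Put $\omega=\eta\lambda\nu(s)\le1$.

For softmax, let $\phi=\theta-q$. With $q$ held fixed, a step multiplies $\phi$ by the doubly stochastic matrix $I-\omega(\operatorname{diag}\pi-\pi\pi^\top)$. So the sum $S_j$ of the $j$ largest coordinates does not increase, for any $j$.

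Each coordinate moves toward $\langle\pi,\phi\rangle$ without crossing it. If $j$ coordinates lie above that value, then $S_j$ decreases by half the $\ell_1$ length of the step. Hence $\sum_{j<m}S_j$ decreases by at least as much. This function is $m^2/2$-Lipschitz for $\|\cdot\|_\infty$, and $\|\phi\|_\infty\le m\bar\beta$ by the proof of Theorem 4.1. The length is thus at most $2m^3\bar\beta+m^2W$.

For the bit-level method, a step with $q$ fixed decreases no $U(v)$, by induction from the leaves. The total variation of $U(v)$ is therefore at most $\beta+2W$, and that of each target is at most $4\beta+8W$. The variation of $z_v$ is at most its initial distance to the target, which is at most $4\beta$, plus the variation of the target. Summing over $v$ gives at most $8m(\beta+W)$. ∎

**Proof of Corollary 4.4.** By Mei et al. (2020, Lemmas 7 and 14), the regularized softmax value is smooth with constant $(8+\lambda(4+8\log m))/(1-\gamma)^3$. The bit-level value is such a value for a two-action MDP with discount $\bar\gamma$ and rewards in $[0,2]$ (Labbi et al., 2025, Proposition F.1). So in both cases, A-3 implies
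$$J(\theta^{r+1})-J(\theta^r)\ge\tfrac\eta2\|\nabla J(\theta^r)\|_2^2\ge\tfrac{\eta\mu}2G(\theta^r).$$
Summing gives the first bound. Inserting Lemma 3.1 and iterating gives the second.

On a plateau, each step has length at least $\eta\sqrt\mu$, and $W\le1/\lambda\le\bar\beta$. Lemma C.1 gives the last claim. ∎

**Proof of Theorem 4.2.** With identical agents, a round consists of $H$ ordinary gradient steps. Consider one step, with $\omega=\eta\lambda\nu(s)$ and increment $u=\omega\pi A$.

*Monotonicity.* Since $\|u\|_\infty\le1$, the new policy $\pi'$ satisfies
$$f_q(\pi')-f_q(\pi)=\frac{\sum_au_a(e^{u_a}-1)}{\omega\langle\pi,e^u\rangle}-\mathrm{KL}(\pi'\|\pi)\ge\Big(\frac1{2e\omega}-\frac14\Big)\|u\|_2^2\ge0 .$$
This holds at every state, so $V$ and $Q$ are nondecreasing. The uniform policy has maximal entropy. After subtracting $\gamma\log m/(1-\gamma)$ from $q$, we therefore have $0\le q\le\beta_0$ at all times.

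*An invariant.* Let $\phi=\theta-q$, $\bar\phi=\langle\pi,\phi\rangle$ and $Z=\sum_ae^{\theta(a)}$. We show that $\max\phi\le\min\theta$, which holds initially. Define
$$\psi(x)=x-\omega\frac{e^x}Z(x-\bar\phi).$$
Since $\max\theta-\bar\phi\le\beta$, (3) shows that $\psi$ is increasing on $[\min\theta,\max\theta]$. For any actions $a,a'$,
$$\theta'(a)\ge\psi(\theta(a))\ge\psi(\min\theta),$$
$$\theta'(a')-q(a')\le\min\theta-\omega\pi(a')(\min\theta-\bar\phi)\le\psi(\min\theta).$$
The subsequent increase of $q$ preserves the invariant. It follows that $\max\theta-\min\theta\le\beta_0$.

*Rate.* Since $G_s\le\lambda\max A$, a step at $s$ has length at least $\eta\rho_{\min}e^{-\beta_0}G_s/m$. By monotonicity, $W\le m\beta_0$, so Lemma C.1 bounds the total length by $4m^4\bar\beta$. Sum over states, apply Lemma 3.1, and use that $J$ is nondecreasing. ∎

## D Proof of Theorem 4.5

Throughout, $\gamma$ is close to $1$, and implicit constants depend only on $m,\lambda,\varepsilon_{\mathsf P}$. *Time* means $t=r\eta H$. Set $d=\log^3\beta$, so that $e^{O(\log^2\beta)}=e^{o(d)}$.

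### D.1 The instance

**States.** There are two absorbing states $\top$ and $\circ$, a *trap* $\bot$, an ordered list of $O(\log\beta)$ *nodes*, and waiting states. The reward is $1$ at $\top$ and $0$ elsewhere.

In a waiting state, whatever the action, each agent stays with probability $1-\varepsilon_{\mathsf P}/2$ and otherwise moves according to its own law. The start state $s_0$ is a waiting state, and each action at each node leads to its own waiting state. We can therefore prescribe agent-dependent destinations under A-1, at the cost of $O(1)$ expected steps. Unspecified destinations are $\top$. The initial law is $\rho=(1-e^{-d})\delta_{s_0}+e^{-d}\,\mathrm{Unif}(\mathcal S)$.

**Trap.** The trap is absorbing for all agents but one. That agent goes from $s_0$ to $\bot$, and leaves it with probability $\varepsilon_{\mathsf P}/2$ per step. It leaves for $\top$ after action $1$ (the word $1\cdots1$ in the bit-level case), and for $\circ$ after any other action. Its role is to remove the entropy bonus at $\bot$.

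**Nodes.** Node $i$ has a set of *good* actions, $p\le m-1$ earlier nodes as *inputs*, and vectors $q^1,\dots,q^{p+1}\in[0,\beta]^{\mathcal A}$. Its *signal* $\sigma$ is the probability of the actions that are not good.

For each $j\le p+1$, there is an agent $(i,j)$ that goes from $s_0$ to a node with probability $\beta^{-(m+2)i+p+1-j}$.

- If $j=p+1$, that node is $i$.
- If $j\le p$, that node is the $j$-th input. There, good actions lead to $\top$ and the others lead to node $i$.
- At node $i$, action $a$ leads to $\top$ with probability $q^j(a)/\beta$, and to $\bot$ otherwise.

**Stages.** Nodes are grouped into stages with *ranges* $x=1.4^{-n}\beta,\dots,\beta/1.4,\beta$. The first range lies in $[d\log\beta,1.4\,d\log\beta)$. A stage has $p=2$ *timers*, followed by an *amplifier* that takes them as inputs. Put
$$x_j=x-(p+1-j)d,\qquad g=x-md .$$

For timer $j$, the good actions are action $1$, or the words with prefix $1$. Its last vector is $x_j$ on good actions and $0$ elsewhere. In the first stage, it has no input and consists of $\lceil e^{x_j}\rceil$ copies, entered uniformly at random. In later stages, its single input is the previous amplifier, and its first vector is $0$ on good actions and $x_j$ elsewhere.

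The amplifier's vectors are constant on three groups of actions, and the first group is the good one.

| | Groups | $q^1$ | $q^2$ | $q^3$ |
|---|---|---|---|---|
| `RS-FedPG` | $\{1\},\{2,\dots,m-1\},\{m\}$ | $(0,x,x)$ | $(0,0,x)$ | $(x,0,x-d)$ |
| `b-RS-FedPG` | prefixes $11$, $10$, $0$ | $(0,x,x/4)$ | $(0,x',x'+x)$ | $(x'+x,x',x'+x-d)$ |

Here $x'=x$ in the first stage and $x'=0$ afterwards. The instance has the size claimed in the theorem.

### D.2 Reduced dynamics

By symmetry, copies evolve identically, and actions in the same group keep equal probabilities. Only logits at the nodes and the trap ever move.

**Local steps.** At those states $\nu_c=O(1)$, so each logit moves by $O(\eta H\beta)=O(\beta^{-2})$ within a round. Each $\nu_c$ is a polynomial of bounded degree in the action probabilities, with nonnegative coefficients. Hence occupancies and probabilities change by factors $1+O(\beta^{-2})$, and $Q_c$ changes by $O(1/\beta)$. All logits are $O(\beta)$, by Appendix B.

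A round is therefore one step of (1), of size $\eta H$, with the payoffs or the bit-level targets perturbed by $o(1)$. We absorb these perturbations into the $O(1)$ errors below.

**Scalar dynamics.** Each moving bit-level difference $z_v$ follows
$$z\leftarrow z+\eta H\,w\,e^{-|z|}(\Delta-z),$$
with target $\Delta=O(\beta)$ and *speed* $w\asymp\nu(s)\pi(v)$. The same holds for $z=\theta(1)-\theta(2)$ at a softmax timer or trap, with $\Delta=q(1)-q(2)$ and $w\asymp\nu(s)$. The following properties, and their mirror images, are immediate.

- **(S1)** $z$ stays in any interval that contains its current value and all later targets.
- **(S2)** Let $y,y'\ge0$. If $z\ge-y'$ now, and $\Delta\ge y+1$ and $w\ge w_0$ from now on, then $z\ge y$ after time $O(\beta e^{\max(y,y')}/w_0)$.
- **(S3)** If $z\le-y\le0$ and $w\le w_1$, then $z\le-y+1$ for time $\Omega(e^y/(\beta w_1))$.

At each node, $\nu(s)=e^{-o(d)}$, divided by the number of copies.

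Call a signal *high* if $\sigma\ge1/4$, and *low* if $\sigma\le\beta^{-m}$. Call a softmax state *settled* if $\theta(1)$ exceeds all other logits by $d/4$. Call a bit-level state settled if $z_v\ge d/4$ along the path to its good prefix. A settled node has a low signal.

**The trap.** The exceptional agent supplies most of the occupancy of $\bot$, so its preferred action has a payoff advantage $\Omega(\beta)$. In the bit-level case, induction shows that the differences $z_v$ along that word stay nonnegative and have targets $\Omega(\beta)$. By (S2), the trap is settled from time $e^d$ on.

For all other agents, $\chi_t:=(V_c(\top)-V_c(\bot))/(\lambda\beta)$ thus lies in $[\Omega(1),1]$, and equals $1-O(1/\beta)$ for $t\ge e^d$.

**Payoffs at a node.** Agents of later nodes and the uniform part of $\rho$ supply an $O(1/\beta)$ fraction of a node's occupancy. Let $\sigma_1,\dots,\sigma_p$ be the signals of its inputs, and let $\sigma_{p+1}=1$. Up to an additive constant,
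$$q=\chi_t\,\frac{\sum_j\beta^{-j}\sigma_jq^j}{\sum_j\beta^{-j}\sigma_j}+O(1).\tag{7}$$
Suppose that the signals before $j$ are low. If $\sigma_j$ is high, the weighted average is $q^j+O(1)$. If $\sigma_{j+1}$ is high, it is within $O(1)$ of a convex combination of $q^j$ and $q^{j+1}$.

### D.3 One stage

**Lemma D.1.** *In a stage of range $x$, the amplifier's signal first ceases to be high at a finite time $\tau'\ge e^{\kappa x-O(d)}$. The amplifier is settled from $\tau'+e^d$ on.*

*Before $\tau'$, there is an interval of length $e^{\kappa x-O(d)}$ on which all earlier nodes are settled and the amplifier is stuck. For softmax, this means that $\theta(m)$ exceeds all other logits by $g-3$. For the bit-level method, it means that $z_\emptyset,z_1\le-g+1$.*

*Proof.* We use induction on the stage. Let $\tau=0$ in the first stage. Otherwise, let $\tau$ be the time $\tau'$ of the previous stage. Since $\kappa\ge3/2$, we then have $\tau\ge e^{x+d}$.

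**Timers.** Timer $j$ is high until $\tau+e^{x_j-d/3}$ and settled from $\tau+e^{x_j+d/3}$ on. In the first stage, this follows from (S2) and (S3) with speed $e^{-x_j+o(d)}$.

In later stages, (S1) gives $|z|\le x_j+O(1)$. Before $\tau$, we have $z\le0$, and (S2) brings $z$ to $-x_j+O(1)$. After $\tau+e^d$, the target is $x_j+O(1)$. Properties (S2) and (S3) again give the claim.

Define *phase* $1$ as $[0,\tau+e^{x_1-d/3}]$. For $2\le j\le p$, define phase $j$ as $[\tau+e^{x_{j-1}+d/3},\tau+e^{x_j-d/3}]$. The final phase starts at $\tau+e^{x_p+d/3}$.

By (7), the amplifier sees the vector $q^j$ in phase $j$, and mixtures of consecutive vectors between phases. Each of the first $p$ phases contains an interval of length $e^{g+d/2}$ inside $[\tau+e^d,\tau+e^{x-d/2}]$.

**Bit-level amplifier.** Put $u=z_\emptyset$ and $v=z_1$. Up to $O(1)$, their targets are
$$\Delta_v=q(11)-q(10),\qquad\Delta_u=p_1q(11)+(1-p_1)q(10)-q(0).$$

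In phase 1, $v\le0$, and hence $0\le u\le3x/4+O(1)$. So $v$ has speed $e^{-o(d)}$, and (S2) gives $v\le-g$ by the end of the phase.

This bound persists through phase 2. In the first stage, the reason is that $\Delta_v$ remains $-x+O(1)$. In later stages, $v\le-x+O(1)$ already holds at time $\tau$, and (S3) applies. During phase 2, $\Delta_u=-x+O(1)$, so $u$ reaches $-g$.

Afterwards, as long as $v\le-g+1$, we have $\Delta_u\le-x+d+O(1)\le-g$. Thus $u\le-g$, and $v$ has speed $O(e^{-g})$. By (S3), this lasts for time $e^{2g-o(d)}$. This gives the stuck interval, and the signal has been high throughout.

In the final phase, $\Delta_v=x+O(1)$, so $\min(v,x/2)$ is nondecreasing and eventually equals $x/2$. Moreover,
$$\Delta_u=d-(1-p_1)x+O(1).$$
Hence $\tau'$ is finite. At time $\tau'$, both $u$ and $v$ are positive. So $\Delta_u$ was positive earlier in the final phase, and it stays above $-O(1)$ from then on. Thus $u\ge-O(1)$ after $\tau'$. Applying (S2) to $v$ and then to $u$ settles the node within time $e^d$.

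**Softmax amplifier: three facts.** Write $y_a=e^{-\theta(a)}$, $D_a=y_a-y_m$, $Z=\sum_ae^{\theta(a)}$ and $\omega=\eta H\lambda\nu(s)$. Since $A=O(\beta)$ and $\omega=O(\beta^{-3})$, one round gives
$$y_a'-y_a=-\frac\omega Z\big(A(a)+o(1)\big),\qquad D_a'-D_a=\frac\omega Z\big(q(m)-q(a)-\theta(m)+\theta(a)+o(1)\big).\tag{8}$$

*Fact 1. If $q(a)\ge\max q-O(1)$ at all times so far, then $a$ has depth $O(\log\beta)$.*

There is a constant $c_0<1/m$ such that $A(a)\ge2$ whenever $\pi(a)\le c_0$. Consider a maximal run of such rounds, and mark its initial values with a star. Then $\pi^*(a)\ge c_0/2$, and (8) gives $\sum\omega/Z\le y_a^*$ over the run.

Every action $a'$ therefore satisfies $y_{a'}\le y^*_{a'}+O(\beta)y^*_a=O(\beta)y^*_{a'}$. So no logit falls by more than $O(\log\beta)$ during the run. As the logits sum to zero, none rises by more than $O(\log\beta)$ either.

*Fact 2. Suppose that, on an interval of length $e^{g+d/2}$, action $m$ has depth $O(\log\beta)$ and $q(m)-q(a)\ge x-O(1)$. Then $\theta(m)-\theta(a)\ge g$ at some time in the interval.*

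Otherwise, $|D_a|\le e^gy_m$ throughout. Choose $\delta=e^{-O(\beta)}$ with $y_m\ge\delta$ at all times. Since $1/Z=\pi(m)y_m$, (8) gives
$$D_a'-D_a\ge\omega\beta^{-O(1)}e^{-g}(|D_a|+\delta).$$
Thus $\operatorname{sign}(D_a)\log(1+|D_a|/\delta)$ grows at rate at least $e^{-g-o(d)}$. But it is $O(\beta)$ in absolute value, a contradiction.

*Fact 3. Suppose that $q(m)-q(a)\ge x-O(1)$ on an interval of length at most $e^{x-d/2}$, and that $\theta(m)-\theta(a)\ge1$ at its start. Then $\theta(a)$ never exceeds its starting value by more than $\log4$ on the interval.*

By (8), $D_a$ can decrease only when $\theta(m)-\theta(a)\ge x-O(1)$. In that case, $1/Z=O(e^{-x})D_a$, so the relative decrease is $O(\omega\beta e^{-x})$. Hence $D_a$ retains half of its initial value. Initially $D_a\ge y_a/2$, and always $y_a\ge D_a$.

**Softmax amplifier: the stuck interval.** Through phase 2, $D_1$ increases whenever $\theta(m)-\theta(1)\le1$. So $\theta(1)\le\theta(m)$, and the signal is high.

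By Facts 1 and 2, there is a time $t_1\ge\tau+e^d$ in phase 1 with $\theta(m)-\theta(1)\ge g$, at which all other actions have depth $O(\log\beta)$. The logits sum to zero, so
$$\theta(1)\le-(1-1/m)g+O(\log\beta).$$
There is also a time $t_2$ in phase 2 with $z:=\theta(m)-\theta(2)\ge g$. By Fact 3, the bound on $\theta(1)$ still holds at $t_2$. Symmetry and the zero sum give
$$z=-(m-1)\theta(2)-\theta(1),\qquad\theta(m)-\theta(1)=\frac{(m-2)z-m\theta(1)}{m-1}.\tag{9}$$

Consider the period after $t_2$ during which $z\ge g-3$ and $\theta(1)$ stays within $1$ of its value at $t_2$. In this period, (9) gives $\pi(1)\le\beta^{O(1)}e^{-\kappa_{\rm r}g}$.

After $t_2$, we always have $q(m)-q(2)\ge x-d-O(1)$. So (4) gives $A(2)<0$ whenever $z\le g$. By the first identity in (9), $z$ therefore stays above $g-2-o(1)$. The period can thus end only when $\theta(1)$ has moved by $1$, which takes time at least $e^{\kappa_{\rm r}g-o(d)}$. This gives the stuck interval.

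**Softmax amplifier: settling.** In the final phase, let $a^*$ maximize $\theta(a)$ over $a>1$, and put $\zeta=\theta(1)-\theta(a^*)$.

Suppose that $\zeta\le d/2$. In the sum (4) for $A(1)$, the term $a^*$ is at least $\pi(a^*)d/3$. The negative terms total $O(\beta e^{-d/2})\pi(a^*)$. Hence $A(1)\ge\pi(a^*)\ge e^{-O(\beta)}$. Since $\theta(1)$ is bounded, $\zeta$ eventually exceeds $d/2$, so $\tau'$ is finite.

At time $\tau'$, we have $\zeta>0$. While $0\le\zeta\le d/2$, each difference $\theta(1)-\theta(a)\le\zeta+1$ with $a>1$ increases in one round by
$$\omega\big(\pi(1)A(1)-\pi(a)A(a)\big)\ge\omega\pi(a)\big(A(1)-A(a)\big)=\Omega(\omega e^{-\zeta}).$$
So $\zeta$ passes $d/4$ within time $e^{d/4+o(d)}$ and stays above it. ∎

### D.4 Conclusion of the proof

**Part 1.** By Lemma D.1, the last amplifier is high until time $e^{\kappa\beta-O(d)}$. At any earlier time, take the first node $s$ whose signal $\sigma$ is not low. Its inputs are low, so by (7) its good actions have a payoff advantage $\Omega(d)$.

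Switching to the uniform distribution on good actions loses $O(\sigma\log(e/\sigma))=O(\sigma\log\beta)$ in regularizer. Hence $G_s\ge\lambda\sigma\ge\lambda\beta^{-m}$.

No trajectory visits a node twice, so $\nu_c(s)$ and $Q_c(s,\cdot)$ do not depend on the policy at $s$. Optimizing that policy therefore increases $J$ by exactly $\nu(s)G_s\ge e^{-O(\log^4\beta)}$.

**Part 2.** Consider the stuck interval of the last amplifier. There $G_s\ge\lambda(d-O(1))\ge1$. Let $\Lambda$ be the total $\ell_1$ length of the logit path on this interval, counting one copy of each node and the trap.

Each of these states is settled or stuck. A step therefore changes its action probabilities and its regularizer by $O(\beta e^{-d/4})$ times the length of the step.

The payoffs at these states are $e^{o(d)}$-Lipschitz in those quantities. Indeed, they are ratios of polynomials of bounded degree, whose denominators are at least $e^{-o(d)}$ once the number of copies is factored out. Their total variation is thus at most $e^{-d/4+o(d)}\Lambda$. Lemma C.1 gives
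$$\Lambda\le O(\beta\log\beta)+e^{-d/4+o(d)}\Lambda,$$
so $\Lambda=O(\beta\log\beta)$.

The payoffs therefore vary by $o(1)$, and the interval is a plateau. Averaging over its rounds, one of them satisfies
$$\|\nabla J\|_2\le|\mathcal S|\,\Lambda\,e^{-\kappa\beta+O(d)}=e^{-(\kappa-o(1))\beta}.$$

**Part 3.** Give the last stage $p=m-1$ timers. Give its amplifier the vectors $q^j(a)=\beta\,\mathbf 1\{a>j\}$ for $j\le m-1$, and $q^m=q^{m-1}$. The analysis of the timers and phases is unchanged.

By Facts 1 and 2, phase $j$ contains a time $t_j\ge\tau+e^d$ at which $\theta(m)-\theta(j)\ge g$ and all actions $a>j$ have depth $O(\log\beta)$. Let $\ell_j$ be the value of $\theta(m)$ at $t_j$.

Suppose that at $t_j$, every $a\le j$ satisfies $\theta(a)\le\ell_j-g+O(\log\beta)$. This is true for $j=1$. By Fact 3, these logits rise by $O(1)$ between $t_j$ and $t_{j+1}$. So $\sum_{a>j}\theta(a)$ falls by at most $O(1)$, which gives
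$$(m-j)\ell_{j+1}-g\ge(m-j)\ell_j-O(\log\beta).$$
Thus $\ell_{j+1}\ge\ell_j+g/(m-j)-O(\log\beta)$, and the supposition carries over to $j+1$.

At time $t_{m-1}$, we obtain
$$\theta(m)-\theta(1)\ge g+\sum_{j=1}^{m-2}\frac g{m-j}-O(\log\beta)=\mathfrak h_m\beta-O(d).\qquad\blacksquare$$
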